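# Quantile Partial Correlation Screening with Persistent Predictors: The Price of the Confounding Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile partial correlation screening (QPCS) evaluates each of $p$ candidate predictors after controlling for the $m$ predictors most correlated with it. We ask what this confounding set does when the predictors are so persistent that their correlations are spurious. For independent Gaussian unit-root or local-to-unity predictors, we derive the exact law of the selected controls: they are noisy copies of a single trend. This makes them worse than controls picked at random. Random controls rank all relevant predictors first as soon as $m\gg\log p$. The most correlated controls do so if $m\gg(\log p)^{3/2}$, and the exponent $3/2$ is sharp. If $(\log p)\sqrt{\log n}\ll m\ll(\log p)^{3/2}$, then $p^{1-o(1)}$ irrelevant predictors outrank every relevant one. With the customary $m=(n/\log n)^{1/2}$ and $\log p\asymp n^{a}$, $a<1/2$, random controls always succeed, while the confounding sets succeed if and only if $a<1/3$.

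*Keywords: variable screening; quantile regression; confounding set; unit root; spurious correlation.*

## 1 Introduction

Forecasts of conditional quantiles, such as growth-at-risk, are often built from more candidate series than observations, and many of these series are highly persistent. Chen and Lee (2024) propose to screen them by the quantile partial correlation (QPC) of Li, Li and Tsai (2015), using the QPCS algorithm of Ma, Li and Tsai (2017). The distinctive ingredient of QPCS is the *confounding set*: each candidate is evaluated conditionally on the $m$ predictors most correlated with it. The tilting method of Cho and Fryzlewicz (2012) uses a similar device for mean regression.

With independent observations, a high sample correlation indicates a real association. With persistent series it need not (Yule, 1926). Chen and Lee report that QPCS deteriorates sharply in simulations as the autoregressive coefficient rises, while their algorithm without confounding sets does not. Their theory does not address this point. It treats the conditioning sets as given, and its bound vanishes only if the mixing rate is of larger order than $n^{-1/2}$.

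In this paper we ask what the confounding set does when every correlation used to choose it is spurious. There are two effects. First, any $m$ independent persistent controls act as a high-pass filter, and this makes screening consistent although the controls are irrelevant. Second, the most correlated controls form a poor filter, because they all share the trend of the candidate and cannot cheaply remove a different trend from the response. We show that the second effect raises the required number of controls to the order $(\log p)^{3/2}$.

Screening by marginal correlation goes back to Fan and Lv (2008), and Yousuf (2018) extends it to weakly dependent series. For unit-root predictors, Mei and Shi (2024) study the Lasso in mean regression, and Fan, Lee and Shin (2023) study the adaptive Lasso in quantile regression. Huang, Ing and Tsay (2025) prove sure screening for a unit-root response with stationary exogenous predictors, and defer the case of many unit-root predictors (their Remark 3.4). None of these papers considers controls chosen by correlation.

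The first effect has clear antecedents. Phillips (1998) shows that a growing number of independent Brownian motions can reproduce a stochastic trend. Our quantitative version uses the range-finder argument of Halko, Martinsson and Tropp (2011). Exact results on nonsense correlation concern two walks (Ernst, Shepp and Wyner, 2017), or two walks and one control (arXiv:2612.27038). The distance from a Gaussian path to its nearest neighbour among many copies is studied in random quantization (Dereich and Lifshits, 2005). We need the joint law of the neighbours and the geometry of their span. To our knowledge, the second effect and its threshold are new.

Section 2 describes the model and the algorithm, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

For $z,z'\in\mathbb R^n$ we write $\langle z,z'\rangle=n^{-1}\sum_iz_iz_i'$, $\|z\|_q=(n^{-1}\sum_i|z_i|^q)^{1/q}$ and $\|z\|=\|z\|_2$. The Euclidean norm of a coefficient vector is $|b|$. For a linear map, $\|\cdot\|$ is the operator norm, $*$ the adjoint and $\dagger$ the pseudoinverse. The space of vectors with mean zero is $\mathcal H$. For a subspace $V\subset\mathcal H$, $P_V$ is the orthogonal projection and $R_V=I-P_V$. We put $\psi_\tau(u)=\tau-1(u<0)$ and $L=\log p$. Positive constants $c,C$ do not depend on $n,p,m$, and $n$ is always taken large.

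## 2 Model Framework and the Confounding Set

Fix $\tau\in(0,1)$. We observe, for $i=1,\dots,n$ and $j=1,\dots,p$,
$$
Y_{i+1}=\beta_0+\sum_{j\in M_*}\beta_jX_{i,j}+\varepsilon_{i+1},\qquad X_{i,j}=\phi X_{i-1,j}+n^{-1/2}\eta_{i,j}.
$$
The number $s=|M_*|\ge1$ and the coefficients $\beta_j\neq0$ are fixed. The factor $n^{-1/2}$ keeps near-integrated predictors on the scale of the error. Let $x_j\in\mathcal H$ be the demeaned $j$th predictor, and let $g=\sum_{j\in M_*}\beta_jx_j$.

For $j\notin S$, write $R_S$ for $R_V$ with $V=\operatorname{span}(x_{j'}:j'\in S)$. Let $\hat\varepsilon_S$ be the residual vector of the $\tau$-quantile regression of $Y$ on an intercept and $X_S$; any minimizer may be used. The sample QPC is
$$
q_j(S)=\frac{\langle\psi_\tau(\hat\varepsilon_S),R_Sx_j\rangle}{\sqrt{\tau(1-\tau)}\,\|R_Sx_j\|}.
$$

The confounding set $S_j^\nu$ consists of the $m$ other predictors with the largest absolute sample correlation with $X_j$. QPCS starts from $T=\emptyset$ and repeatedly adds to $T$ the index $j\notin T$ that maximizes $|q_j(S_j^\nu\cup T)|$. The part of $T$ used for conditioning is frozen after $d^*$ steps, where we take $d^*\ge s$. The final model is an initial segment of the path. Chen and Lee allow $m$ up to $(n/\log n)^{1/2}$.

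We say that a family of control sets $(S_j)_{j\le p}$ **separates** if
$$
\max_{j\notin M_*}\ \max_{T\subset M_*}\sqrt m\,|q_j(S_j\cup T)|\to0\quad\text{in probability}
$$
and, for some $c>0$,
$$
P\Big(\min_{j\in M_*}\ \min_{T\subset M_*\setminus\{j\}}\sqrt m\,|q_j(S_j\cup T)|\ge c\Big)\to1 .
$$
In that case, with probability tending to one, the $s$ largest values of $|q_j(S_j)|$ identify $M_*$. So do the first $s$ steps of the algorithm run with these controls.

## 3 Theory of the Confounding Set

**Assumption 3.1.** The $\eta_{i,j}$ are i.i.d. standard normal, and $\phi=1-\omega/n$ for a fixed $\omega\ge0$. The predictors are stationary if $\omega>0$, and start at zero if $\omega=0$.

**Assumption 3.2.** The errors are i.i.d. and independent of the predictors. They have $\tau$-quantile zero and a Lipschitz density $f$ with $f(0)>0$.

**Assumption 3.3.** $p\ge n$, $\log p=o(m)$ and $m^2=o(n)$.

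*Remark 1.* For $\omega>0$ each predictor is stationary and geometrically $\beta$-mixing, with a rate of order $1/n$. The predictors are independent of each other, which isolates the effect of spurious correlation. The choice $m=\lfloor(n/\log n)^{1/2}\rfloor$ satisfies $m^2=o(n)$. All three assumptions are in force from now on.

### 3.1 Controls chosen without the data

**Theorem 1.** *Any sets $S_j\not\ni j$ of size $m$ that are chosen independently of the data separate.*

Theorem 1 is our benchmark. Nonsense correlations between the predictors do not shrink as $n$ grows. After $m$ controls are partialled out, however, the relevant predictors have QPC of order $m^{-1/2}$, while the others have QPC at most of order $\sqrt L/m+\sqrt{m/n}$.

### 3.2 Controls chosen by correlation

Let $\mu=N(0,\Gamma)$ be the law of $x_j$ on $(\mathcal H,\langle\cdot,\cdot\rangle)$. For $K\ge0$ define
$$
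\Gamma_K=(\Gamma^{-1}+K^2I)^{-1},\qquad A_K=K^2\Gamma_K,\qquad\langle z,z'\rangle_K=\langle z,\Gamma_K^{-1}z'\rangle,
$$
and let $|z|_K$ be the corresponding norm. The operator $A_K$ is a low-pass filter that keeps on the order of $K$ frequencies. The set
$$
\mathcal C(x,K)=\{z:\langle z,x\rangle^2>\langle x,A_Kx\rangle\|z\|^2\}
$$
consists of the series whose squared correlation with $x$ exceeds $\langle x,A_Kx\rangle/\|x\|^2$. This level increases from $0$ to $1$ with $K$.

**Proposition 1.** *Fix $x\ne0$ and $K>0$, and put $a=A_Kx$. Define*
$$
\zeta(w)=\frac{\langle w,a\rangle_0}{|a|_0},\qquad D(w)=\min_u|w-ua|_K^2-\min_u|w-ua|_0^2\ge0,
$$
*and $h(D)=2e^{D/2}\{1-\Phi(\sqrt D)\}$. Then*
$$
\mu(\mathcal C(x,K))=\det(I+K^2\Gamma)^{-1/2}\,\frac{|a|_K}{|a|_0}\,E\,h(D(W)),\qquad W\sim N(0,\Gamma_K).
$$
*Up to a random sign, a draw from $\mu$ conditioned on $\mathcal C(x,K)$ is distributed as*
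$$
W+\frac{\xi-\zeta(W)}{|a|_0}\,a.
$$
*Here $W$ has density proportional to $h(D(\cdot))$ with respect to $N(0,\Gamma_K)$, and, given $W$, $\xi$ is a standard normal variable conditioned to exceed $\sqrt{D(W)}$.*

For the confounding set, $K$ is of order $L$ and the coefficient of $a$ is nearly the same for all members. Each control is therefore a multiple of the smoothed candidate plus noise. At frequency $k$ the noise has standard deviation of order $1/(k+L)$, compared with $1/k$ for an unselected series. The controls thus have little independent variation at low frequencies. The next two theorems give the consequence.

**Theorem 2.** *If $(\log p)^{3/2}=o(m)$, the confounding sets $(S_j^\nu)$ separate.*

**Theorem 3.** *Suppose that $m=o((\log p)^{3/2})$ and $(\log p)\sqrt{\log n}=o(m)$. Then for every $\delta>0$,*
$$
P\Big(\#\Big\{j\notin M_*:\ |q_j(S_j^\nu)|>\max_{j'\in M_*}|q_{j'}(S_{j'}^\nu)|\Big\}\ge p^{1-\delta}\Big)\to1 .
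$$

Under Theorem 3, any threshold that retains one relevant predictor also retains $p^{1-o(1)}$ irrelevant ones. The first step of QPCS selects an irrelevant predictor, so no initial segment of its path equals $M_*$. This holds even when $s=1$.

The exponent can be understood as follows. The QPC is approximately proportional to $\langle R_Sg,R_Sx_j\rangle/\|R_Sx_j\|$. A relevant predictor contributes $\beta_j\|R_Sx_j\|$, which has order $m^{-1/2}$. An irrelevant one contributes $\|R_Sg\|$ times a chance correlation, which reaches about $\sqrt{L/m}$ among $p$ candidates. Random controls leave $\|R_Sg\|$ of order $m^{-1/2}$, but the confounding set leaves $m^{-1/2}+L/m$. The signal $m^{-1/2}$ must therefore beat $(L/m)^{3/2}$.

**Corollary 1.** *Let $m=\lfloor(n/\log n)^{1/2}\rfloor$ and $\log p\asymp n^a$ with $0<a<1/2$. Controls chosen independently of the data separate for every such $a$. The confounding sets separate if and only if $a<1/3$.*

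This follows by substitution in Theorems 1–3.

## 4 Summary

With near-integrated predictors, irrelevant controls make QPC screening consistent by filtering out stochastic trends. Choosing them by correlation weakens the filter, and the threshold for a correct ranking becomes $m\asymp(\log p)^{3/2}$.

We have not treated the boundary case $m\asymp(\log p)^{3/2}$, non-Gaussian or cross-correlated predictors, or errors correlated with the predictor innovations. Theorem 3 rules out one-pass screening and exact selection, but later steps of QPCS may still pick up relevant predictors. The simulations of Chen and Lee have $m$ at most about $\log p$, so they motivate our question but lie outside our asymptotic range.

## A Proofs

### A.1 Auxiliary lemmas

We use four standard inequalities (Vershynin, 2018; Boucheron, Lugosi and Massart, 2013). Here $\gamma$ is a standard Gaussian vector and $G$ a standard Gaussian matrix. Each inequality holds with probability at least $1-2e^{-t}$.

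- **(F1)** If $T$ maps a Euclidean space linearly into a normed space and $G$ has $k$ columns, then $\|TG\|\le E\|T\gamma\|+(\sqrt k+\sqrt{2t})\|T\|$. This is Chevet's inequality with Gaussian concentration.
- **(F2)** If $G$ is $k\times l$ with $k\ge l$, its smallest singular value is at least $\sqrt k-\sqrt l-\sqrt{2t}$.
- **(F3)** For a fixed matrix $B$, $|\gamma^TB\gamma-\operatorname{tr}B|\le C(\sqrt t\,\|B\|_F+t\|B\|)$.
- **(F4)** For independent $U_i$, fixed weights $w_i$ and a class of sets $\mathcal D$ of VC dimension $d$,
$$\sup_{\mathcal D}\Big|\sum_iw_i\{1(U_i\in\mathcal D)-P(U_i\in\mathcal D)\}\Big|\le C|w|\sqrt{d+t}.$$

**Lemma 1.** *$\Gamma$ has an orthonormal eigenbasis $e_1,\dots,e_{n-1}$ with eigenvalues $\sigma_k^2$ such that $c/k\le\sigma_k\le C/k$ and $\|e_k\|_\infty\le C$.*

We write $z[k]=\langle z,e_k\rangle$, and $z^{\le k},z^{>k}$ for the corresponding parts of $z$. Lemma 1 gives $\|z^{\le k}\|_\infty\le C\sqrt k\|z^{\le k}\|$. It also shows that $\Gamma_K^{1/2}$ has eigenvalues of order $1/(k+K)$, and that $\operatorname{tr}A_K\asymp K$ for $1\le K<n$. We often use $\|z\|_4^2\le\|z\|_\infty\|z\|$.

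**Lemma 2.** *There is $c_1>0$, depending only on $f$, with the following property. Condition on the predictors, let $|S|<2m$, and put $r=R_Sg$. Suppose that $\|r\|_\infty\le c_1$ and*
$$
\|z\|_\infty\le C\sqrt m\|z\|\quad\text{on }\operatorname{span}(1,x_{j'}:j'\in S).\tag{A.1}
$$
*Then with probability at least $1-e^{-m}$,*
$$
\Big|\sqrt{\tau(1-\tau)}\,q_j(S)-f(0)\frac{\langle r,x_j\rangle}{\|R_Sx_j\|}\Big|\le C\big(\|r\|_4^2+\sqrt{m/n}\big).
$$

**Lemma 3.** *Let $S$ be fixed, or a function of the sample correlations of the predictors, and let $r=R_Sg$. Then $P(\|r\|_\infty>C\sqrt t\|r\|)\le2ne^{-t}$ and $P(\|r\|_4>M\|r\|)\le CM^{-4}$.*

The last two lemmas concern one candidate. Take $x$, a pool of between $p-s-1$ and $p$ vectors, and a tuple $y$ of at most $s$ further vectors, all independent with law $\mu$. Let $V$ be the span of the $m$ members of the pool most correlated with $x$. Let $K$ be the value at which the next member lies on the boundary of $\mathcal C(x,K)$.

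Given $(x,K)$, the $m$ selected vectors, in random order, are i.i.d. from $\mu(\cdot\mid\mathcal C(x,K))$. By Proposition 1 we may therefore write, with $A=A_K$ and $a=Ax$,
$$
V=\{Wb+\lambda(\theta^Tb)a:b\in\mathbb R^m\},\qquad\lambda=\frac{\sqrt{\operatorname{tr}A}}{|a|_0},\quad\theta_l=\frac{\xi_l-\zeta(W_l)}{\sqrt{\operatorname{tr}A}},\tag{A.2}
$$
where $W$ has columns $W_1,\dots,W_m$. We use three laws for $(x,K,y,W,\xi)$.

- $P$ is the true law.
- $\tilde P$ omits the weight $h$. Thus $W=\Gamma_K^{1/2}G$, with $G$ independent of $(x,K,y)$.
- $P_K$ is the same as $\tilde P$, except that $K$ is a fixed number and $x\sim\mu$.

**Lemma 4.** *There is an interval $J=[c_0L,C_0L]$ for which the following hold.*

*(a) For $C\le K<n$ and all $x\neq0$, $e^{-CK}\le\mu(\mathcal C(x,K))\le e^{-cK}$. Moreover $P(K\notin J)\le p^{-3}$.*

*(b) For every event $\mathcal A\subset\{K\in J\}$, $\tilde P(\mathcal A)\le n^3\sup_{K\in J}P_K(\mathcal A)$.*

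*(c) For such events, $P(\mathcal A\mid y)^2\le e^{Cm/L}\tilde P(\mathcal A\mid y)$ and $\tilde P(\mathcal A\mid y)^2\le e^{Cm/L}P(\mathcal A\mid y)$.*

**Lemma 5.** *Let $t$ be an integer with $m/L+\log n\le t=o(m)$, and let $\bar V=V+\operatorname{span}(y)$. With probability at least $1-3e^{-3\min(t,L)}$:*

1. *$\|z\|_\infty\le C\sqrt m\|z\|$ on $\operatorname{span}(1,\bar V)$;*
2. *$cm^{-1/2}\le\|R_{\bar V}x\|\le\|R_Vx\|\le Cm^{-1/2}$;*
3. *$\|R_Vy_l\|\le C(L\|y_l\|/m+m^{-1/2})$ for each $l$;*
4. *$|\langle r,x\rangle|\le C\sqrt t\,\|r\|/m$ for all $r\in\bar V\ominus V$;*
5. *if $t\ge\max(L,\sqrt m)$, then $\|r\|_4^2\le Ctm^{-1/2}\|r\|^2$ for all such $r$.*

### A.2 Proof of Proposition 1

Put $\zeta'(z)=\langle z,a\rangle_K/|a|_K$. Since $|z|_K^2=|z|_0^2+K^2\|z\|^2$, we have $D\ge0$ and
$$
D(z)=K^2\|z\|^2+\zeta(z)^2-\zeta'(z)^2.\tag{A.3}
$$
Since $\Gamma_K^{-1}a=K^2x$, we have $\zeta'(z)^2=K^2\langle z,x\rangle^2/\langle x,A_Kx\rangle$. Hence $\mathcal C(x,K)=\{\zeta^2>D\}$.

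The function $D$ depends only on the class of $z$ in $\mathcal H/\mathbb Ra$. Under $\mu$, $\zeta(z)$ is standard normal and independent of this class. Integrating along $a$ shows that the image of $N(0,\Gamma_K)$ in the quotient has density
$$
\text{const}\cdot(\det\Gamma_K)^{-1/2}|a|_K^{-1}\exp\big(-\tfrac12\min_u|z-ua|_K^2\big).
$$
The same formula, with the same $a$ and with subscript $0$, holds for $\mu$. So the image of $\mu$ has density $\det(I+K^2\Gamma)^{-1/2}(|a|_K/|a|_0)e^{D/2}$ with respect to the image of $N(0,\Gamma_K)$. Given the class, the cone has probability $2\{1-\Phi(\sqrt D)\}$. Both claims follow, since the displayed vector is the member of the class of $W$ with $\zeta=\xi$. ∎

### A.3 Proof of Lemma 1

Define $\mathcal L$ by $\langle z,\mathcal Lz\rangle=n\sum_{i\ge2}(z_i-z_{i-1})^2$. On $\mathcal H$ it has eigenvectors $\sqrt2\cos(\pi k(i-\frac12)/n)$ and eigenvalues $\lambda_k=4n^2\sin^2(\pi k/2n)$. These satisfy $\lambda_k\asymp k^2$ and $|\lambda_k-\lambda_{k'}|\ge4(k-k')^2$. If $\omega=0$, then $\Gamma^{-1}=\mathcal L$ and we are done.

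If $\omega>0$, the precision form of the series is $\phi\langle z,\mathcal Lz\rangle+\omega^2\|z\|^2+\phi\omega(z_1^2+z_n^2)$. Integrating out the mean gives
$$
|z|_0^2=\phi\langle z,\mathcal Lz\rangle+\omega^2\|z\|^2+B(z,z),\qquad0\le B(z,z)\le2\omega\|z\|_\infty^2,
$$
for a symmetric bilinear form $B$. On $\mathcal H$ we have $\|z\|_\infty^2\le\langle z,\mathcal Lz\rangle$. Thus $\Gamma^{-1}$ and $\mathcal L$ are comparable, and $\sigma_k\asymp1/k$.

Let $e$ be a unit eigenvector of $\Gamma^{-1}$, with eigenvalue $\lambda$ and cosine coefficients $\hat e_k$. Then $|\lambda-\omega^2-\phi\lambda_k||\hat e_k|\le C\|e\|_\infty$. If $k_0$ minimizes the first factor, it follows that $|\hat e_k|\le C\|e\|_\infty(k-k_0)^{-2}$. For any integer $l\geq1$,
$$
\|e\|_\infty\le\sqrt2\sum_k|\hat e_k|\le\sqrt{2(2l+1)}+C\|e\|_\infty/l.
$$
Take $l\ge2C$. ∎

### A.4 Proof of Lemma 2

Let $E_S$ be the space in (A.1), $u=R_Sx_j/\|R_Sx_j\|$ and $\eta=\sqrt{m/n}$. Put $\Psi(v)=E\psi_\tau(\varepsilon+v)=f(0)v+O(v^2)$.

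The sets $\{(i,v):v<e_i-r_i\}$, $e\in E_S$, form a class of VC dimension $O(m)$. Apply (F4) over a $\frac12$-net of the unit sphere of $E_S+\mathbb Ru$. With probability at least $1-e^{-m}$,
$$
|\langle w,\psi_\tau(\varepsilon+r-e)-\Psi(r-e)\rangle|\le C\eta\|w\|\quad\text{for all }e\in E_S,\ w\in E_S+\mathbb Ru.\tag{A.4}
$$

Write $\hat\varepsilon_S=\varepsilon+r-e$ with $e\in E_S$. Almost surely at most $2m$ residuals vanish. The subgradient condition and (A.4) therefore give $|\langle e,\Psi(r-e)\rangle|\le C\eta\|e\|$.

Put $\varrho^2=n^{-1}\sum_i\min(e_i^2,|e_i|)$. Then $\|e\|^2\le\varrho^2(1+\|e\|_\infty)$, so (A.1) gives $\|e\|\le\varrho+C\sqrt m\varrho^2$. Since $f$ is bounded below near zero and $\langle e,r\rangle=0$,
$$
c\varrho^2\le\langle e,\Psi(r)-\Psi(r-e)\rangle\le C\big(\varrho\|r\|_4^2+\varrho^2\|r\|_\infty^2+\eta\varrho+\eta\sqrt m\varrho^2\big).
$$
The constants are uniform over small $c_1$, and $\eta\sqrt m\to0$. Hence $\varrho\le C(\|r\|_4^2+\eta)$.

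Finally, $|\Psi(r_i)-\Psi(r_i-e_i)|\le C\min(|e_i|,1)$, so $\|\Psi(r-e)-f(0)r\|\le C(\varrho+\|r\|_4^2)$. Now take $w=u$ in (A.4). ∎

### A.5 Proof of Lemma 3

Apply the map $e_k\mapsto\pm e_k$, with independent fair signs, to all predictors at once. This preserves their joint law and their correlations, so $r$ has the law of $\sum_k\pm r[k]e_k$. By Lemma 1, each entry of this vector is conditionally sub-Gaussian with variance proxy $C\|r\|^2$. A union bound gives the first claim, and the fourth moment gives the second. ∎

### A.6 Proof of Lemma 4

By (A.3) and $0\le D(w)\le|w|_K^2$, under $N(0,\Gamma_K)$ we can write
$$
D=\sum_kd_k\gamma_k^2,\qquad0\le d_k\le1,\qquad\operatorname{tr}A-1\le ED\le\operatorname{tr}A.\tag{A.5}
$$
Also $c(1+D)^{-1/2}\le h(D)\le1$, and $h(D)=\sqrt{2/(\pi D)}\,\{1+O(1/D)\}$ for large $D$.

**(a)** We have $\log\det(I+K^2\Gamma)\asymp K$, $1\le|a|_K/|a|_0\le CK$ and $cK^{-1/2}\le Eh(D)\le1$. Proposition 1 gives the first claim. Choose $c_0,C_0$ so that $\mu(\mathcal C(x,c_0L))\ge p^{-1/4}$ and $\mu(\mathcal C(x,C_0L))\le p^{-5}$. Since $m\le\sqrt p$, binomial tail bounds give the second.

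**(b)** Given $x$, the variable $\mu(\mathcal C(x,K))$ is an $(m+1)$th uniform order statistic, so its density at $u$ is at most $(m+1)/u$. It suffices to show that $|\partial_K\log\mu(\mathcal C(x,K))|\le Cn^2/K$. The conditional density of $K$ is then at most $Cmn^2/K$, and this bound integrates to at most $n^3$ over $J$.

The direction of $z\sim\mu$ has density proportional to $|z|_0^{-(n-1)}$ on the unit sphere, and the logarithm of this density is $Cn^2$-Lipschitz. Let $F$ be the distribution function of the angle between the lines through $z$ and $x$. Then $F'(\vartheta)$ is $\sin^{n-3}\vartheta$ times a function with $Cn^2$-Lipschitz logarithm. So $F'\ge cF'(\vartheta)$ on $[(1-n^{-2})\vartheta,\vartheta]$, and $\vartheta F'(\vartheta)\le Cn^2F(\vartheta)$.

The half-angle $\vartheta(x,K)$ of the cone satisfies $\cos^2\vartheta=\langle x,Ax\rangle/\|x\|^2$. Since $\partial_KA=2A(I-A)/K$, Jensen's inequality gives $|\partial_K\vartheta|\le\sin\vartheta\cos\vartheta/K\le\vartheta/K$. The required bound follows.

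**(c)** The likelihood ratio $dP/d\tilde P$ is $\Lambda=\prod_{l\le m}h(D(W_l))/Eh(D)$. Fix $x$ and $K\in J$, and put $U=h(D)/h(ED)$. By (A.5), $ED\asymp L$, $\operatorname{Var}D\le CL$ and $P(D<ED/2)\le2e^{-cL}$. The expansion of $h$ then gives $E(U-1)^2+E(U^{-1}-1)^2\le C/L$.

Thus both $EU^2/(EU)^2$ and $EU\cdot EU^{-1}=1-\operatorname{Cov}(U,U^{-1})$ are at most $1+C/L$. The conditional $\tilde P$-expectations of $\Lambda^2$ and $\Lambda^{-1}$ are therefore at most $e^{Cm/L}$. Apply the Cauchy–Schwarz inequality. ∎

### A.7 Proof of Lemma 5

Let $\mathcal X=\{\operatorname{dist}(a,\operatorname{span}y)\ge c_2t^{-1/2}\}$ and $k=\lceil\min(t,L)\rceil$. Under $P_K$, $K\in J$, the first $k$ coordinates of $a$ are independent with standard deviations at least $c/k$. The distance therefore dominates $(c/k)\chi_{k-s}$, and $P_K(\mathcal X^c)\le e^{-6k}$ for small $c_2$. The law of $(x,K,y)$ is the same under $P$ and $\tilde P$, so Lemma 4(b) gives $P(\mathcal X^c,K\in J)\le e^{-3k}$.

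By Lemma 4 and $t\ge m/L+\log n$, it now suffices to prove the claims on $\mathcal X$ outside an event of $P_K$-probability $e^{-\kappa t}$, for a large constant $\kappa$. The constants below may depend on $\kappa$. Under $P_K$, the variables $x=\Gamma^{1/2}\gamma$, $y$ and $W=\Gamma_K^{1/2}G$ are independent. Put $d=x-a$, which has covariance $(I-A)\Gamma_K\le\Gamma_K$.

**Step 1: the matrix $W$.** All bounds in this step hold with probability $1-e^{-cm}$. Let $m_1=C_1m$, where the integer $C_1\ge2$ is chosen in Section A.10. For $z=Wb+y\alpha+\alpha_0a$,
$$
c\|z^{>m_1}\|_\infty\le|b|+|\alpha|+(L/m)^2|\alpha_0|\le C\sqrt m\,\|z^{>m_1}\|.\tag{A.6}
$$

For the right inequality, take the coordinates $m_1<k\le m_1+8m$ of the matrix $m[W,y,(m/L)^2a]$. They are independent centred Gaussians with variances in $[c,C]$, so this block has norm at most $C\sqrt m$. It maps a fixed unit vector into the ball of radius $\epsilon\sqrt m$ with probability at most $(C\epsilon)^{8m}$. A net of size $(C/\epsilon)^{2m}$ shows that its smallest singular value is at least $c\sqrt m$.

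For the left inequality, remove the first $m_1$ frequencies from each column of $[W,y,(m/L)^2a]$. At a fixed time point the resulting entries are independent with variance at most $C/m$. Their Euclidean norm is thus at most $C$ at all $n$ time points.

Let $\mathcal E=\operatorname{span}(1,e_1,\dots,e_{m_1},W,y,a)$. By (A.6) and Lemma 1,
$$
\|z\|_\infty\le C\sqrt m\|z\|,\qquad\|z\|_4\le Cm^{1/4}\|z\|\qquad(z\in\mathcal E).\tag{A.7}
$$
This proves claim 1. Next,
$$
\|W\|\le C\sqrt m/L,\quad\|W^\dagger\|\le C\sqrt m,\quad\|R_W\Gamma_K^{1/2}\|\le C/m,\quad\|W^\dagger\Gamma_K^{1/2}\|\le C/\sqrt m.\tag{A.8}
$$
The first two bounds follow from (F1) and (A.6). For the others, let $k=\lfloor m/4\rfloor$. By (F2), every unit vector $v$ admits $b$ with $(Gb)^{\le k}=v^{\le k}$ and $|b|\le C/\sqrt m$. By (F1), $\|(Wb)^{>k}\|\le C|b|/\sqrt m$. Thus $\|\Gamma_K^{1/2}v-Wb\|\le C/m$, which gives both bounds.

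With $\mathcal N(z)=|z^{\le m}|_K/m+\|z^{>m}\|$, it follows that
$$
\|R_Wz\|+m^{-1/2}|W^\dagger z|\le C\mathcal N(z)\qquad(z\in\mathcal H).\tag{A.9}
$$
Finally, (F1) gives
$$
\mathcal N(d)+\|x^{>m}\|+\|y_l^{>m}\|\le Cm^{-1/2},\qquad\mathcal N(y_l)\le C(K\|y_l\|/m+m^{-1/2}).\tag{A.10}
$$

**Step 2: the space $V$.** Given $x$, the variables $\xi_l-\zeta(W_l)-\sqrt{\operatorname{tr}A}$ are i.i.d. with bounded sub-Gaussian norm. Indeed, $\zeta(W_l)$ is centred normal with variance at most one. The overshoot $\xi_l-\sqrt D$ is dominated by $|N(0,1)|$. By (A.5), $\sqrt D$ is a 1-Lipschitz function of a Gaussian vector, with mean $\sqrt{\operatorname{tr}A}+O(1)$. Hence $|\theta-\mathbf 1|^2\le Cm/L$.

Put $w=(W^\dagger)^*\theta$ and $V'=\{Wb:\theta^Tb=0\}\subset V$. Then $\operatorname{span}W=V'\oplus\mathbb Rw$.

Rotate the columns of $W$ so that the first is $W\mathbf 1/\sqrt m$; this preserves their law. By (A.9) for the other $m-1$ columns and (F1), the first column is within $Cm^{-1/2}$ of their span. This distance equals $\sqrt m/\|(W^\dagger)^*\mathbf 1\|$, so $\|(W^\dagger)^*\mathbf 1\|\ge cm$. Since $\|(W^\dagger)^*(\theta-\mathbf 1)\|\le Cm/\sqrt L$, also $\|w\|\ge cm$.

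By (A.2), $\lambda a+w/\|w\|^2\in V$. Also $|\langle w,z\rangle|\le|\theta||W^\dagger z|$. With probability $1-e^{-cm}$ we therefore have
$$
|\theta-\mathbf 1|\le C\sqrt{m/L},\qquad\lambda\|R_Va\|\le C/m,\qquad\|R_Vz\|\le\|R_{V'}z\|\le C\mathcal N(z).\tag{A.11}
$$
Claim 3 follows. Moreover $|a|_0^2=\|A\gamma\|^2\le C(L+t)$, so $\|R_Va\|\le C\sqrt t/m$. Writing $x=a+d$ gives the upper bound in claim 2.

**Step 3: claims 2 and 4.** Let $U=\operatorname{span}(W,y)$, $R=R_U$ and $V^+=U+\mathbb Ra\supset\bar V$. There is an orthogonal decomposition
$$
V^+\ominus V'=\mathbb Rw\oplus(U\ominus\operatorname{span}W)\oplus\mathbb R\,Ra.
$$
We show that the projection of $d$ on each summand has norm at most $C\sqrt t/m$. Together with the bound on $\|R_Va\|$, this proves claim 4.

For the first summand, $\langle w,d\rangle=\mathbf 1^TW^\dagger d+(\theta-\mathbf 1)^TW^\dagger d$. Given $W$, the first term is normal with bounded variance, by (A.8). The second is at most $C\sqrt{m/L}$, by (A.9)–(A.11). Now use $\|w\|\ge cm$.

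The second summand has dimension at most $s$ and is independent of $d$. By (A.8), each coordinate of $d$ in it has variance at most $C/m^2$.

For the third, write $Ra=a-y\alpha-Wb$. By (A.6) and (A.8), $\|Wb\|\le C(m/L)\|Ra\|$. On $\mathcal X$ this forces
$$
\|Ra\|\ge cL/(m\sqrt t).\tag{A.12}
$$
We have $a=\Gamma_K^{1/2}D_1\gamma$ and $d=\Gamma_K^{1/2}D_2\gamma$ with diagonal $D_1,D_2$, where
$$
D_1D_2=A,\qquad\|D_2\|\le1,\qquad0\le(D_1)_{kk}\le C\min(L/k,L^2/k^2).
$$
Since $\|R\Gamma_K^{1/2}\|\le C/m$, and $\gamma^{>t}$ is independent of $Ra^{\le t}$,
$$
\|Rd^{\le t}\|\le\frac{C\sqrt t}m,\qquad\|Ra^{>t}\|\le\frac{CL}{m\sqrt t},\qquad|\langle Ra^{\le t},d^{>t}\rangle|\le\frac{C\sqrt t}m\|Ra^{\le t}\|.
$$
The remaining term $\langle Ra^{>t},d^{>t}\rangle$ is a quadratic form in $\gamma$. Its trace is at most $CL/m^2$, its Frobenius norm at most $CL/(m^2\sqrt t)$, and its operator norm at most $CL/(m^2t)$. By (F3) it is at most $CL/m^2$ in absolute value. Altogether
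$$
|\langle Ra,d\rangle|\le C\sqrt t\,\|Ra\|/m+CL/m^2,
$$
and (A.12) gives the required bound.

Finally, $U$ has dimension at most $2m$ and is independent of $d$, and $d[k]$ has standard deviation at least $c/m$ for $m<k\le5m$. So $\|Rd\|$ dominates $(c/m)\chi_{2m}$, and
$$
\|R_{V^+}x\|=\|R_{V^+}d\|\ge\|Rd\|-C\sqrt t/m\ge cm^{-1/2}.
$$
This completes claim 2.

**Step 4: claim 5.** Now $t\ge\max(L,\sqrt m)$. Suppose that a linear map $T$ satisfies $\|Tv\|\le\rho|v|$ and $\|Tv\|_\infty\le C\sqrt m\rho|v|$. By (A.7), the second condition follows from the first if $T$ has range in $\mathcal E$. Let $k\ge t$, and let $G'$ be an independent Gaussian matrix with at most $k$ columns. Since $E\|T\gamma\|_4\le C\sqrt m\rho$, (F1) gives
$$
\|TG'v\|_4\le C\sqrt k\,m^{1/4}\rho\,|v|\quad\text{for all }v.\tag{A.13}
$$

Every element of $V^+\ominus V'$ is an orthogonal sum of a multiple of $w$ and a vector $R_W(y\alpha+\alpha_0a)$. We treat these separately.

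By rotation invariance, $(W^\dagger)^*\mathbf 1$ has the law of $\sqrt m(W^\dagger)^*\gamma'/|\gamma'|$ with an independent Gaussian $\gamma'$. Apply (A.13) to this vector and (A.7) to $(W^\dagger)^*(\theta-\mathbf 1)$. We obtain $\|w\|_4\le C\sqrt t\,m^{3/4}\le C\sqrt t\,m^{-1/4}\|w\|$.

Next, for each $k\in\{t,2t,4t,\dots\}$ with $k\le m$, we claim that
$$
\|R_Wz\|_4\le C\sqrt k\,m^{-1/4}\|R_Wz\|\quad\text{whenever }z=z^{\le k}.\tag{A.14}
$$
Let $G_1$ consist of the first $k$ rows of $G$, and define $W_2b=(Wb)^{>k}$. The vector $r=R_Wz$ satisfies $W^*r=0$, and $r^{>k}$ lies in the range of $W_2$. Therefore
$$
r^{>k}=-(W_2^\dagger)^*G_1^*\Gamma_K^{1/2}r^{\le k}.
$$
Here $G_1$ is independent of $W_2$, $\|W_2^\dagger\|\le C\sqrt m$, and $\|\Gamma_K^{1/2}r\|\le C\|r\|/m$. So (A.13) bounds $\|r^{>k}\|_4$ as required. Also $\|r^{\le k}\|_4\le Ck^{1/4}(k/m)\|r\|$. This proves (A.14).

Now let $r=R_Wz$ with $z=y\alpha+\alpha_0a$. By (A.6) and (A.12),
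$$
|\alpha|\le C\sqrt m\|r\|,\qquad|\alpha_0|\le Cm\sqrt t\,\|r\|/L.
$$
The map $Tv=R_W(\Gamma^{1/2}v)^{>t}$ has norm at most $C/m$. Its value differs from an element of $\mathcal E$ by $(\Gamma^{1/2}v)^{>m}$, which has norm at most $C|v|/m$ and supremum norm at most $C|v|/\sqrt m$. So (A.13) applies with $\rho=C/m$. Together with (A.9), it gives
$$
\|R_Wy_l^{>t}\|\le Cm^{-1/2},\qquad\|R_Wy_l^{>t}\|_4\le C\sqrt t\,m^{-3/4}.
$$

Split $a^{>t}$ into the frequency blocks $(k/2,k]$, $k=2t,4t,\ldots\le m$, and a remainder. The block ending at $k$ has $|\cdot|_K$-norm at most $CL^2k^{-3/2}$, and we apply (A.8) and (A.14) to it. The remainder satisfies the last display with an extra factor $(L/m)^2$. Summing,
$$
\|R_Wa^{>t}\|\le CL^2t^{-3/2}m^{-1},\qquad\|R_Wa^{>t}\|_4\le CL^2t^{-1}m^{-5/4}.
$$
Since $t\ge L$, we get $\|R_Wz^{>t}\|\le C\|r\|$ and $\|R_Wz^{>t}\|_4\le C\sqrt t\,m^{-1/4}\|r\|$. In particular $\|R_Wz^{\le t}\|\le C\|r\|$, and (A.14) with $k=t$ finishes the proof. ∎

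### A.8 Proof of Theorem 1

Condition on the sets $S_j$. Fix $j$ and put $S=S_j\cup T$. Set $\beta_j=0$ for irrelevant $j$, and let $g_{-j}=g-\beta_jx_j$. Then
$$
\frac{\langle R_Sg,x_j\rangle}{\|R_Sx_j\|}=\beta_j\|R_Sx_j\|+\frac{\langle R_Sg_{-j},x_j\rangle}{\|R_Sx_j\|}.\tag{A.15}
$$

Let $W$ consist of the irrelevant members of $S_j$, and $y$ of the relevant predictors other than $x_j$. Apart from the bound on $\|W\|$, Step 1 of Section A.7 holds with $K=0$ and $a$ omitted. With probability $1-e^{-cm}$, it gives (A.1) and $\|R_Sx_j\|+\|R_Sg_{-j}\|\le Cm^{-1/2}$. The chi-square bound at the end of Step 3 gives $\|R_Sx_j\|\ge cm^{-1/2}$.

Given the other predictors, $\langle R_Sg_{-j},x_j\rangle$ is normal with variance at most $Cm^{-3}$, by (A.8). So the last term of (A.15) is $O_P(\sqrt L/m)$, uniformly in $j$ and $T$. Lemma 3 gives $\|R_Sg\|_\infty=O_P(\sqrt{L/m})$ and hence $\|R_Sg\|_4^2=O_P(\sqrt L/m)$, also uniformly. Since $\sqrt L/m+\sqrt{m/n}=o(m^{-1/2})$, Lemma 2 and a union bound finish the proof. ∎

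### A.9 Proof of Theorem 2

The set $S_j^\nu$ consists of some relevant predictors and the $m'$ irrelevant predictors most correlated with $x_j$, where $m-s\le m'\le m$. Apply Lemma 5 to every $j$ and each of these values $m'$, with $t=\lceil L+m/L\rceil\ge\max(L,\sqrt m)$. The pool consists of the irrelevant predictors other than $x_j$, and $y$ of the relevant ones other than $x_j$. The total failure probability is $O(p^{-2})$.

For $S=S_j^\nu\cup T$ and the appropriate $m'$, we have $V\subset\operatorname{span}(x_S)\subset\bar V$, so $R_Sg_{-j}\in\bar V\ominus V$. Put
$$
\Delta=(L/m)\max_{j\in M_*}\|x_j\|+m^{-1/2}.
$$
Then $\|R_Sg\|\le C\Delta$ and $\|R_Sx_j\|\asymp m^{-1/2}$, and the last term of (A.15) is at most $C\sqrt{t/m}\,\Delta$. By hypothesis,
$$
t\Delta^2=O_P(L^3/m^2+L/m+1/L)=o_P(1).
$$
So that term is $o_P(m^{-1/2})$ uniformly, and Lemma 3 gives $\|R_Sg\|_\infty\le C\sqrt L\,\Delta=o_P(1)$ uniformly.

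For irrelevant $j$, claim 5 gives $\|R_Sg\|_4^2\le Ct\Delta^2m^{-1/2}=o_P(m^{-1/2})$. For the finitely many relevant $j$, Lemma 3 gives $\|R_Sg\|_4^2=O_P(\Delta^2)=o_P(m^{-1/2})$. Lemma 2 and a union bound finish the proof. ∎

### A.10 Proof of Theorem 3

Put $\Theta=(L/m)^{3/2}$. The hypotheses imply $m/L+\log n=o(L)$. They also imply that $m^{-1/2}$, $(L/m)^2$ and $\sqrt{m/n}$ are all $o(\Theta)$.

**Step 1: relevant predictors have QPC $o_P(\Theta)$.** For $j\in M_*$, apply claims 1–4 of Lemma 5 as in Section A.9, now with $t=\lceil m/L+\log n\rceil=o(L)$. The quantity (A.15) is $O_P(m^{-1/2}+\sqrt{t/m}\,L/m)=o_P(\Theta)$. By Lemma 3, $\|R_Sg\|_\infty=O_P(\sqrt{\log n}\,L/m)=o_P(1)$ and $\|R_Sg\|_4=O_P(L/m)$. Lemma 2 gives $q_j(S_j^\nu)=o_P(\Theta)$.

**Step 2: a comparison space.** Let $x$ be an irrelevant predictor, let the pool be the other irrelevant predictors, and let $y$ be $g$ rescaled to have law $\mu$. We work under $\tilde P$.

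Let $\mathcal R$ be the event that $K\in J$ and (A.6)–(A.11) hold, together with $\|(W^\dagger)^*\mathbf 1\|\ge cm$. By Lemma 4, $\tilde P(\mathcal R^c)\le2p^{-3}$.

Let $B=\{k:m<k\le m_1\}$, and let $x^\circ$ be $x$ with its coordinates in $B$ set to zero. Define
$$
a^\circ=Ax^\circ,\qquad V^\circ=\{Wb+\lambda(\mathbf 1^Tb)a^\circ:b\in\mathbb R^m\},\qquad v=R_{V^\circ}g.
$$
These are measurable with respect to the $\sigma$-field $\mathcal F$ generated by $K,g,W,x^\circ$ and $(|x[k]|)_{k\in B}$. The conditional law of $K$ given $x$ is unchanged when coordinates of $x$ change sign. So the signs of $x[k]$, $k\in B$, are fair, independent, and independent of $\mathcal F$. For the same reason, the proof of Lemma 3 applies to $v$.

Fix $\eta_0>0$. For $M$ large, the following $\mathcal F$-measurable conditions hold together with probability at least $1-\eta_0/2$:

- $\|g\|,\|x\|\le M$ and $\lambda\ge1/M$. For the last bound, note that $|a|_0^2$ increases with $K$ and has mean $O(L)$ at $K=C_0L$.
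- The matrix with columns $(g[1],g[2])^T$ and $(a[1],a[2])^T$ has smallest singular value at least $1/M$. Here we use $a[k]/x[k]\to1$ for $k=1,2$.
- $\|v\|_4\le M\|v\|$ and $\|v\|_\infty\le M\sqrt{\log n}\,\|v\|$.

Assume these conditions and $\mathcal R$, and let the constants depend on $M$. The argument for (A.11) also applies to $V^\circ$, with $\mathbf 1$ and $a^\circ$ in place of $\theta$ and $a$. Since $\|a-a^\circ\|\le CL^2m^{-5/2}$, we obtain
$$
\|R_Vg\|+\|R_{V^\circ}g\|\le CL/m,\qquad\|R_Vx\|+\|R_{V^\circ}x\|\le Cm^{-1/2}.\tag{A.16}
$$

Let $z=Wb+\alpha_0a\in V$, where $\alpha_0=\lambda\theta^Tb$. By (A.6), (A.8) and $\|a\|\ge1/M$,
$$
|b|\le C\sqrt m\|z^{>m_1}\|,\qquad|\alpha_0|\le C\big(\|z\|+(m/L)\|z^{>m_1}\|\big).
$$
The vector $z-\lambda\{(\theta-\mathbf 1)^Tb\}a^\circ-\alpha_0(a-a^\circ)$ lies in $V^\circ$. Using $\lambda\|R_{V^\circ}a^\circ\|\le C/m$, we get
$$
\|R_{V^\circ}z\|\le C\big(L^{-1/2}\|z^{>m_1}\|+L^2m^{-5/2}\|z\|\big)\qquad(z\in V).\tag{A.17}
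$$
The same argument gives (A.17) with $V$ and $V^\circ$ exchanged. Apply these bounds to the projections of $g$ and $x$, whose high-frequency parts are controlled by (A.10) and (A.16):
$$
\|R_{V^\circ}P_Vg\|+\|R_VP_{V^\circ}g\|\le C\sqrt L/m,\qquad\|R_VP_{V^\circ}x\|\le C\big((Lm)^{-1/2}+L^2m^{-5/2}\big).
$$
Also $\|P_VR_{V^\circ}\|\le CL^{-1/2}$ by (A.17).

Put $r=R_Vg$. The identity $R_V-R_{V^\circ}=R_VP_{V^\circ}-P_VR_{V^\circ}$ now yields $\|r-v\|\le C\sqrt L/m$ and
$$
|\langle r-v,x\rangle|\le C\big(\sqrt L\,m^{-3/2}+L^3m^{-7/2}\big)=o(L^{3/2}/m^2).\tag{A.18}
$$
Since $r-v\in\mathcal E$, (A.7) and the bounds on $v$ give
$$
\|r\|_\infty=o(1),\qquad\|r\|_4\le CL/m.\tag{A.19}
$$

**Step 3: an irrelevant predictor scores highly with probability at least $p^{-\delta}$.** Write $v=g-\alpha_0a^\circ-Wb$. We have $\|g-\alpha_0a^\circ\|\ge1/M$ and $\|v\|\to0$. The bound $\|W\|\le C\sqrt m/L$ therefore forces $|b|\ge cL/\sqrt m\to\infty$.

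Choose $C_1$ large. By (F4) for slabs, with probability tending to one every $b$ satisfies $|(Gb)[k]|\ge|b|/10$ for at least three quarters of the indices $k\in B$. With probability tending to one, $|\gamma[k]|\ge1/10$ also holds for three quarters of them. Then
$$
\sum_{k\in B}|v[k]x[k]|\ge c|b|/m-\|g^{>m}\|\,\|x^{>m}\|\ge cLm^{-3/2}.\tag{A.20}
$$
Let $\mathcal T\in\mathcal F$ be the event that the three conditions of Step 2 and the final bound in (A.20) hold. We have shown that $\tilde P(\mathcal T)\ge1-\eta_0$.

We now use a blocking argument for Rademacher sums, as in Montgomery-Smith (1990). Let $\delta\in(0,1)$, and split $B$ into $\ell=\lfloor\delta L/6\rfloor$ groups of size at most $Cm/\ell$. Condition on $\mathcal F$. By the Paley–Zygmund inequality, the sum of $v[k]x[k]$ over a group has a prescribed sign and is at least half its standard deviation with probability at least $3/32$. Prescribe the sign of $\langle v,x^\circ\rangle$ for every group. On $\mathcal T$, with conditional probability at least $(3/32)^\ell$,
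$$
|\langle v,x\rangle|\ge c\sqrt{\ell/m}\sum_{k\in B}|v[k]x[k]|\ge c\sqrt\delta\,L^{3/2}/m^2.
$$

Let $\mathcal A$ be the event that (A.1) holds on $\operatorname{span}(1,V)$ and
$$
|\langle r,x\rangle|\ge c_3\Theta\|R_Vx\|,\qquad\|r\|_\infty\le c_1,\qquad\|r\|_4\le C_3L/m.
$$
By (A.16), (A.18) and (A.19), suitable constants $c_3,C_3$ give
$$
\tilde P(\mathcal A,K\in J\mid g)\ge(3/32)^\ell\,\tilde P(\mathcal T\mid g)-\tilde P(\mathcal R^c\mid g).
$$
By Markov's inequality, $\tilde P(\mathcal T\mid g)\ge1/2$ and $\tilde P(\mathcal R^c\mid g)\le1/p$ for $g$ in a set $\mathcal G$ of probability at least $1-3\eta_0$. Since $m/L=o(L)$, Lemma 4(c) gives
$$
P(\mathcal A\mid g)\ge p^{-\delta}\qquad(g\in\mathcal G).\tag{A.21}
$$

**Step 4: counting.** Let $Z$ count the irrelevant predictors for which $\mathcal A$ holds, with neighbours taken among the irrelevant predictors. We first show that two given predictors share a neighbour with probability at most $p^{-c}$.

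We have $\|x\|^2\sin^2\vartheta(x,K)=\langle\gamma,\Gamma_K\gamma\rangle$. For fixed $K$, (F3) places this in $[c/K,C/K]$ with probability at least $1-2e^{-cK}$. So for a small constant $c_4$,
$$
\sin\vartheta(x,c_4L)>2\sin\vartheta(x,c_0L)
$$
with probability at least $1-p^{-c}$. Suppose that both predictors satisfy this, that both have $K\in J$, and that they share a neighbour. The sine of the angle between lines is a metric, so one of them lies in the cone $\mathcal C(\cdot,c_4L)$ of the other. By Lemma 4(a), this has probability at most $p^{-c}$.

Let $N_j$ be the number of predictors that have $x_j$ as a neighbour. Exchangeability gives $EN_j=m$ and $EN_j(N_j-1)\le mp^{1-c}$. Resampling $x_j$ affects only its own indicator and those of the predictors that have it as a neighbour before or after. Since $m=p^{o(1)}$, the Efron–Stein inequality gives
$$
\operatorname{Var}(Z\mid g)\le Cp(1+EN_j^2)\le p^{2-c_5},
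$$
where $c_5>0$ does not depend on $\delta$. For $\delta<c_5/2$ and $g\in\mathcal G$, (A.21) and Chebyshev's inequality give $Z\ge p^{1-\delta}/2$ with conditional probability tending to one, uniformly in $g$.

By exchangeability, the expected number of confounding sets that contain a relevant predictor is at most $sm=p^{o(1)}$. For every other $j$ counted by $Z$, the space $V$ is exactly the span of the confounding set. Lemma 2 then gives $|q_j(S_j^\nu)|\ge c\Theta$ for all these $j$, with probability at least $1-pe^{-m}$. By Step 1, they outrank every relevant predictor with probability tending to one. Since $\eta_0$ and $\delta$ can be arbitrarily small, the theorem follows. ∎
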